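# Model-Augmented Actor-Critic with Lipschitz Models: Sharp Improvement Bounds from One-Step Error

Claude

*Autonomous unpublished manuscript*

## Abstract

The improvement theorem of Clavera, Fu and Abbeel for backpropagation through a learned model deteriorates exponentially with the rollout horizon $H$. We show that this deterioration disappears when the environment is smooth and its linearization is controllable. The dynamics may be deterministic and unstable, and the model may be any Lipschitz map. The model is assessed only by its root-mean-square one-step error $\epsilon_f$ on real rollouts, and the critic by its value error $\epsilon_Q$. For a Gaussian policy, a step of size $\alpha$ on the learned objective loses at most a constant times

$$\frac{\alpha}{(1-\gamma)^{3/2}}\left[\frac{1-\gamma^H}{(1-\gamma)^2}\,\epsilon_f+\gamma^H\sqrt{H+1}\,\epsilon_Q\right]$$

against a step on the exact objective. We also prove that (i) this expression is optimal jointly in $H$, $\gamma$ and both errors, (ii) a linear environment admits such a guarantee if and only if it is controllable, and (iii) the constant is polynomial in the dimension for smooth models and necessarily exponential for Lipschitz ones.

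## 1 Introduction

Model-augmented actor-critic (MAAC; Clavera et al., 2020) updates a policy by differentiating an $H$-step model rollout that ends in a learned critic. Its main theorem compares this update with the one that exact dynamics and an exact critic would give. The loss in return is bounded by a combination of the derivative errors of the model and the critic. The two coefficients grow like $(\gamma K_1K_2)^H$ and $(\gamma K_1)^H$, where $K_1$ and $K_2$ are built from Lipschitz constants of the dynamics and the policy.

This guarantee has two weaknesses. For a system that expands distances, it becomes uninformative after a few steps. It also depends on derivative errors, whereas models and critics are trained on prediction errors. *Can the one-step prediction error on real data certify an update made through an arbitrarily long rollout?*

We show that it can. The exponential factors come from comparing real and imagined rollouts driven by the same noise. We instead perturb the policy noise of the imagined rollout so that it stays near the real one, and pay for the perturbation in relative entropy. The imagined rollout still visits points outside the data, where a Lipschitz model can be much less accurate. A maximal inequality controls the error at those points.

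Our main contribution is Theorem 4.1, which in controllable environments replaces both exponential coefficients by optimal ones that are bounded in $H$. It needs no smoothness or derivative accuracy from the model or the critic. The new critic coefficient holds in every environment. Three lower bounds establish the sharpness of the rate, the necessity of controllability, and the cost of dropping smoothness.

## 2 Related Work

**Backpropagation through Models.** The closest general analysis after MAAC is that of S. Zhang et al. (2023), whose bias bound is also exponential in the horizon and stated in derivative errors. J. Zhang and Zou (2026) show that exponential amplification of a critic's derivative error is attained. Known ways around the growth include assuming contractive closed loops (PianoDream, 2026), building stabilizing feedback into the policy (Westenbroek et al., 2023), and changing the model architecture (Ma et al., 2024). We keep the MAAC update and assume no stability.

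**Simulation Lemmas.** Asadi et al. (2018) bound multi-step errors of Lipschitz models by a geometric recursion, which we use in the general case of our result. Timor et al. (2026) bound value errors under a discounted contraction condition. For related gradient estimators, D'Oro et al. (2020) and Abachi et al. (2020) obtain polynomial bounds from the KL or total variation error of the transition kernel. For deterministic dynamics, those errors are maximal wherever the prediction is not exact.

**Generalized Couplings.** Steering one copy of a process by shifting its noise is an established method in ergodic theory (Hairer et al., 2011; Kulik and Scheutzow, 2018). The regularized inverse that we use is due to Hairer and Mattingly (2006), and Kuksin et al. (2020) use related discrete-time noise transformations. Our additions are to compare gradients of two different systems and to handle a nonsmooth model whose error is known only on average under the real system.

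**Exploration and Compounding Error.** In imitation learning, T. Zhang et al. (2025) show that injected action noise supervises the directions in which errors compound. The smooth case of Lemma A.3 follows the same principle. Its Lipschitz case needs another argument, because small prediction error then does not imply small derivative error.

## 3 Background

We write $|\cdot|$ for Euclidean and operator norms, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $B_R$ for the centered ball of radius $R$. A map is *$L$-smooth* if its Jacobian is $L$-Lipschitz and has norm at most $L$. The standard normal distribution function and density are $\Phi$ and $\varphi$.

### 3.1 Reinforcement Learning

States lie in $\mathbb R^n$ and actions in $\mathbb R^m$. The environment and policy are

$$s_{t+1}=f(s_t,a_t,\omega_t),\qquad a_t=\mu_\vartheta(s_t)+\sigma_\vartheta(s_t)\odot\xi_t .$$

The $\omega_t$ are i.i.d., the $\xi_t$ are i.i.d. $\mathcal N(0,I_m)$, and both sequences and $s_0$ are mutually independent. The map $f$ need not depend on $\omega$. For $\gamma\in(0,1)$, the return is $J(\vartheta)=\mathbb E\sum_{t\ge0}\gamma^tr(s_t,a_t)$ with $s_0\sim p_0$.

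Let $\theta_o$ be the current parameter and $Q$ the action-value function of $\pi_{\theta_o}$. The learner holds a model $\hat f(s,a,\omega)$ and a critic $\hat Q(s,a)$.

**Assumption 3.1.** For some $L\ge1$:

1. The maps $(\vartheta,s)\mapsto\mu_\vartheta(s),\sigma_\vartheta(s)$ are $L$-smooth, and the entries of $\sigma$ lie in $[1/L,L]$.
2. For every $\omega$, the model $\hat f(\cdot,\cdot,\omega)$ is $L$-Lipschitz.
3. The functions $r$ and $(1-\gamma)\hat Q$ are $L$-Lipschitz and bounded in absolute value by $L$.

This assumption is in force throughout. It allows ReLU models and critics, and the bound on $\hat Q$ can be enforced by clipping. Action squashing can be absorbed into $f,\hat f,r$ and $\hat Q$.

### 3.2 Monte-Carlo Gradient Estimators

Let $\psi_\vartheta(s,a)=\nabla_\vartheta\log\pi_\vartheta(a|s)$ and $S_t^\vartheta=\sum_{j\le t}\psi_\vartheta(s_j,a_j)$. For any dynamics and any bounded measurable $F$,

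$$\nabla_\vartheta\,\mathbb E F(s_t,a_t)=\mathbb E\big[F(s_t,a_t)S_t^\vartheta\big].\tag{1}$$

This standard identity needs no transition density (see Suh et al., 2022, and Appendix A.1). Under Assumption 3.1, a sampled model return is Lipschitz in $\vartheta$ with an integrable constant. Whenever it is almost surely differentiable, its pathwise derivative therefore has the mean given by (1).

## 4 Policy Improvement from One-Step Error

We first bound the error in the gradient and then convert it into a guarantee on the return.

### 4.1 Model-Augmented Actor-Critic Objective

Fix a distribution $\nu$ of starting states. The MAAC objective is

$$\hat J_H(\vartheta)=\mathbb E\Big[\sum_{t<H}\gamma^tr(\hat s_t,\hat a_t)+\gamma^H\hat Q(\hat s_H,\hat a_H)\Big],$$

where $\pi_\vartheta$ is run in $\hat f$ from $\hat s_0\sim\nu$. The exact objective $J_H$ uses $f$ and $Q$ instead. Both critics are held fixed under differentiation. Put $g=\nabla J_H(\theta_o)$ and $\hat g=\nabla\hat J_H(\theta_o)$.

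Errors are measured along **real** rollouts of $\pi_{\theta_o}$ from $\nu$:

$$e_t=|(\hat f-f)(s_t,a_t,\omega_t)|,\qquad \epsilon_f=\max_{t<H}\|e_t\|_2,\qquad \epsilon_Q^2=\operatorname{Var}\big[(\hat Q-Q)(s_H,a_H)\big].$$

For $H=0$ we set $\epsilon_f=0$.

**Definition 4.1.** Let $k\ge1$ and $0<c\le1$. The environment is *$(k,c)$-controllable* if every $f(\cdot,\cdot,\omega)$ is $L$-smooth and the following holds from every starting state. Along a $k$-step rollout of $\pi_{\theta_o}$, with $A_j=\partial_sf$ and $B_j=\partial_af$ at step $j$, the matrix

$$\mathcal C=[\,A_{k-1}\cdots A_1B_0,\ \dots,\ A_{k-1}B_{k-2},\ B_{k-1}\,]$$

satisfies $\mathcal C\mathcal C^\top\succeq c^2I$ with probability at least $1-p$, where $p=(12L^2\sqrt m)^{-8k}$.

For linear dynamics, this holds for some $(k,c)$ exactly under Kalman's rank condition. A nonlinear example is the mechanical system

$$q'=q+hv,\qquad v'=v+h\big(F(q,v)+G(q)\tanh a\big).$$

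Suppose that $F$ and $G$ are smooth, and that $G$, $G^{-1}$ and the policy mean are bounded. For $k=2$, the matrix $\mathcal C$ is block triangular and has a bounded inverse when the actions are bounded. The definition thus holds for small $c$, however unstable the force $F$ makes the system.

**Constants.** The letter $C$ denotes constants that depend only on $L,n,m$ and, when Definition 4.1 is used, on $k,c$. For fixed $k$, they are bounded by polynomials in $L,n,m,1/c$. They never depend on $H,\gamma,\alpha,\nu$ or the errors.

**Lemma 4.1 (Gradient Error).** *We have*

$$|g-\hat g|\le\mathcal E_H:=C\big(c_1(H)\,\epsilon_f+c_2(H)\,\epsilon_Q\big),\qquad c_2(H)=\gamma^H\sqrt{H+1},$$

*with the following choices of $c_1$.*

*(a) If the environment is $(k,c)$-controllable, then*

$$c_1(H)=C_*\,\frac{\gamma(1-\gamma^H)}{(1-\gamma)^2}.$$

*Here $C_*\le C^m$ for every Lipschitz model, and $C_*\le C$ if every $\hat f(\cdot,\cdot,\omega)$ is $L$-smooth.*

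*(b) In any environment, even a discontinuous one, let $\hat f$ be $\lambda$-Lipschitz in $s$ for fixed $(a,\omega)$, and put $\Lambda_t=\sum_{j<t}\lambda^j$. Then*

$$c_1(H)=\sum_{t\ge0}\gamma^t\,(t\wedge H)\,\Lambda_{t\wedge H}.$$

*If $\gamma\lambda>1$ and $0<q<q_*:=\log(1/\gamma)/\log\lambda$, then $c_1(H)\epsilon_f$ may also be replaced by $C'\epsilon_f^{\,q}$, where $C'$ depends only on $\gamma,\lambda,q$.*

*Proof.* Appendix A.2. ∎

In (a), no Lipschitz constant is raised to the power $H$. In (b), only the model's open-loop constant is, and it does not multiply the critic error.

### 4.2 Monotonic Improvement

To pass from gradients to returns we need the regularity of $J$. The following rates are known (Yuan et al., 2022), and we prove them under our assumptions for completeness.

**Lemma 4.2 (Regularity of the Return).** *We have $|\nabla J|\le C(1-\gamma)^{-3/2}$, and $\nabla J$ is Lipschitz with constant $L_J=C(1-\gamma)^{-2}$.*

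*Proof.* Appendix A.3. ∎

For a comparison with the old policy, the starting states must be weighted correctly. Along a real rollout of $\pi_{\theta_o}$ from $p_0$, define

$$\nu_H=(1-\gamma^{H+1})\sum_{i\ge0}\gamma^{i(H+1)}\operatorname{law}\big(s_{i(H+1)}\big).$$

**Theorem 4.1 (Monotonic Improvement).** *Let $\theta=\theta_o+\alpha g$ and $\hat\theta=\theta_o+\alpha\hat g$. In either case of Lemma 4.1, for every $H\ge0$, $\alpha>0$ and $\nu$,*

$$J(\hat\theta)\ \ge\ J(\theta)-\frac{C\alpha}{(1-\gamma)^{3/2}}\big(c_1(H)\,\epsilon_f+c_2(H)\,\epsilon_Q\big).\tag{2}$$

*If $\nu=\nu_H$ and $\bar\alpha:=\alpha(1-\gamma^{H+1})\le1/L_J$, then also*

$$J(\hat\theta)\ \ge\ J(\theta_o)+\frac{\bar\alpha}{2}\left[|\nabla J(\theta_o)|^2-\Big(\frac{\mathcal E_H}{1-\gamma^{H+1}}\Big)^2\right].\tag{3}$$

*Proof.* Appendix A.4. ∎

Inequality (2) is the comparison made by Clavera et al. Inequality (3) gives an actual increase in return. In a controllable environment, the update improves the policy whenever

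$$|\nabla J(\theta_o)|>C\left(\frac{C_*\,\epsilon_f}{(1-\gamma)^2}+\frac{\gamma^H\sqrt{H+1}}{1-\gamma^{H+1}}\,\epsilon_Q\right).$$

The coefficient of $\epsilon_f$ in this threshold does not depend on $H$, and that of $\epsilon_Q$ tends to zero.

### 4.3 Algorithm

The steering is used only in the proof, so the learner needs neither $\mathcal C$ nor a controller. Bound (2) applies to the MAAC update with a bounded critic. Bound (3) asks in addition that rollouts start from every $(H+1)$-th real state, with discounted weights. For deterministic dynamics, $\epsilon_f$ is an ordinary regression error on fresh on-policy transitions.

Like the original theorem, ours concerns the gradient of the learned objective. It does not bound the variance of sampled pathwise gradients, which can still explode (Parmas et al., 2018).

## 5 Results

We address three questions: 1) How does the theorem compare with earlier guarantees? 2) Can its coefficients be improved? 3) What is lost without controllability, or without smoothness of the model? Below, $c_0>0$ denotes an absolute constant.

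### 5.1 Comparison Against State-of-the-Art

| Result | Model error | Dependence on the horizon |
|---|---|---|
| Clavera et al. (2020) | Jacobians | $(\gamma K_1K_2)^H$ |
| S. Zhang et al. (2023) | Jacobians | Contains $H^2(\tilde L_f\tilde L_{\hat f}\tilde L_\pi^2)^H$, with $\tilde L=\max(1,\mathrm{Lip})$ |
| D'Oro et al. (2020) | KL divergence | Polynomial, but vacuous for inexact deterministic models |
| Theorem 4.1, controllable case | Prediction error on real data | $(1-\gamma^H)/(1-\gamma)^2$ |

To our knowledge, Theorem 4.1 is the first guarantee for this update that is uniform in $H$, linear in the one-step error, and valid for deterministic systems with unstable closed loops.

It also yields a bound in derivative errors. Suppose that $\hat f=f$ at one point $x_0$ for every $\omega$, and that $\mathbb E|(s_t,a_t)-x_0|^2\le R_0^2$ for $t\le H$. For differentiable maps, the mean value inequality gives $\epsilon_f\le R_0\sup|\nabla\hat f-\nabla f|$ and $\epsilon_Q\le R_0\sup|\nabla\hat Q-\nabla Q|$.

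Some control of the predictions is unavoidable. Appendix A.5 gives an instance in which both derivative errors of Clavera et al. vanish and yet $J(\hat\theta)<J(\theta)$. Their theorem therefore needs a condition of this kind as well.

### 5.2 Sharpness of the Bound

**Proposition 5.1.** *Let $\gamma\ge1/2$, $H\ge1$, $\epsilon_f\le\sqrt{1-\gamma}$ and $\epsilon_Q\le1$. There is a deterministic $(1,1)$-controllable instance with $n=m=2$, an absolute constant $L$, an affine model and exactly these errors, such that for all $\alpha\le c_0(1-\gamma)^2$,*

$$J(\theta)-J(\hat\theta)\ge\frac{c_0\,\alpha}{(1-\gamma)^{3/2}}\left[\frac{1-\gamma^H}{(1-\gamma)^2}\,\epsilon_f+\gamma^H\sqrt{H+1}\,\epsilon_Q\right].$$

*Proof.* Appendix A.5. ∎

In the controllable case, both terms of (2) and its prefactor are thus attained on one instance.

### 5.3 Ablating the Assumptions

We first remove controllability.

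**Proposition 5.2.** *Let $f(s,a)=As+Ba$ fail Kalman's rank condition, and let $\lambda\ge|A|$. There are a starting state, policy, reward and critic with $\epsilon_Q=0$ for which the following holds. For every $\epsilon_f>0$, some affine model that is $\lambda$-Lipschitz in $s$ has error $\epsilon_f$ and satisfies*

$$J(\theta)-J(\hat\theta)\ge\frac{c_0\,\alpha}{1-\gamma}\sum_{t\le H}\gamma^t\min(1,\epsilon_f\Lambda_t)\qquad(H\ge1,\ \alpha\le1-\gamma).$$

*The constant $L$ depends only on $A,B,\lambda$.*

*Proof.* Appendix A.6. ∎

Take $\gamma\lambda>1$. For $\epsilon_f\le1/\Lambda_H$, the sum is at least $\epsilon_f\gamma^H\lambda^{H-1}$. For $\epsilon_f\le1$ and large $H$, the term $t=\lceil\log_\lambda(1/\epsilon_f)\rceil+1$ is at least $\gamma^2\epsilon_f^{q_*}$. Hence the base $\gamma\lambda$ in case (b) cannot be lowered, and the threshold $q_*$ cannot be raised.

Together with Theorem 4.1, this gives a characterization. *A linear environment admits a loss bound that is linear in the errors and uniform in $H$, for each $L$ and over all instances satisfying Assumption 3.1, if and only if it is controllable.*

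We next keep controllability and remove smoothness of the model.

**Proposition 5.3.** *For all large $n$, there is a $(1,1)$-controllable instance with an absolute constant $L$, with $m=H=n+1$, $\gamma=1-1/H$ and $\hat Q=Q$, such that*

$$\epsilon_f\le e^{-n/1000}\qquad\text{and}\qquad J(\theta)-J(\hat\theta)\ge c_0\alpha\quad\text{for all }\alpha\le1-\gamma.$$

*Proof.* Appendix A.7. ∎

For Lipschitz models, $C_*$ must therefore be exponential in the dimension. For smooth models, which are the ones Clavera et al. consider, it is polynomial.

## 6 Conclusion

In a controllable environment, one-step error on real data certifies the MAAC update at every horizon and for every Lipschitz model. We determined the optimal dependence on the horizon and discount, and showed that controllability is necessary among linear systems. Smoothness of the model affects the dependence on dimension but not on the horizon. Our constants deteriorate as the policy noise vanishes or the controllability time $k$ grows. Extending case (a) to environments with discontinuous contacts remains open.

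## A Appendix

### A.1 Preliminaries

With $\xi=(a-\mu)/\sigma$ and coordinatewise operations, the score is

$$\psi_\vartheta(s,a)=(\partial_\vartheta\mu)^\top(\xi/\sigma)+(\partial_\vartheta\sigma)^\top\big((\xi^2-1)/\sigma\big).$$

It has conditional mean zero and norm at most $C(1+|\xi|^2)$. Orthogonality of martingale increments gives, in any dynamics,

$$\|S_t^\vartheta\|_2\le C\sqrt{t+1}.\tag{4}$$

Let $\Delta=|s-y|+|a-b|+|\vartheta-\vartheta'|\le1$. The standardized noise of $(\vartheta',y,b)$ differs from $\xi$ by at most $C(1+|\xi|)\Delta$, so

$$|\psi_{\vartheta'}(y,b)-\psi_\vartheta(s,a)|\le C(1+|\xi|^2)\Delta.\tag{5}$$

The Gaussian KL formula and the bounds on $\sigma$ give, for all arguments,

$$\mathrm{KL}\big(\pi_\vartheta(\cdot|s)\,\|\,\pi_{\vartheta'}(\cdot|y)\big)\le C\big(|s-y|+|\vartheta-\vartheta'|\big)^2.\tag{6}$$

To justify (1), condition on $s_0$ and the $\omega_j$. The states are then functions of earlier actions that do not involve $\vartheta$, and the actions have density $\prod_j\pi_\vartheta(a_j|s_j)$. For nearby parameters, the likelihood ratio and its gradient are dominated by a multiple of the integrable function $\exp(\frac14\sum_{j\le t}|\xi_j|^2)$. We may therefore differentiate under the expectation.

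The first lemma reduces gradient comparisons to the construction of a *shadow*: a path that is close to one rollout pointwise and to another in law.

**Lemma A.1.** *Let $\tau=(s_j,a_j)_{j\le t}$ be a rollout of $\pi_\vartheta$. Let $P'$ be the law of a rollout of $\pi_{\vartheta'}$, possibly in other dynamics. Let $\tilde\tau=(y_j,b_j)_{j\le t}$ be a random path defined jointly with $\tau$, and put $\Delta_j=|s_j-y_j|+|a_j-b_j|+|\vartheta-\vartheta'|$. Suppose that*

$$\mathrm{KL}(\operatorname{law}(\tilde\tau)\,\|\,P')\le D^2,\qquad \mathbb E\min\Big(1,\sum_{j\le t}\Delta_j^2\Big)\le D^2.$$

*Then every $L$-Lipschitz function $F(s_t,a_t)$ with $|F|\le L$ satisfies*

$$\big|\mathbb E[FS_t^\vartheta]-\mathbb E_{P'}[FS_t^{\vartheta'}]\big|\le C\sqrt{t+1}\,\min(1,D).$$

*Proof.* Write $Y=FS_t^\vartheta$ and $Y'=FS_t^{\vartheta'}$ as functions of a path. By (4), both $\|Y(\tau)\|_2$ and $\|Y'\|_{L^2(P')}$ are at most $U=C\sqrt{t+1}$. This settles the case $D\ge1$.

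Let $\rho$ be the density of $\operatorname{law}(\tilde\tau)$ with respect to $P'$. We have $\mathbb E_{P'}(1-\sqrt\rho)^2\le\mathrm{KL}\le D^2$ and $(1-x)_+\le2|1-\sqrt x|$. Hence

$$\|(1-\rho)_+\|_{L^2(P')}\le2D,\qquad \|(1-1/\rho(\tilde\tau))_+\|_2\le2D.$$

Put $\mathcal G=\{\sum_j\Delta_j^2\le1\}$ and $w=\mathbf 1_{\mathcal G}\min(1,1/\rho(\tilde\tau))$. Since $\mathbb P(\mathcal G^c)\le D^2$, we get $\|1-w\|_2\le3D$, and so

$$|\mathbb EY(\tau)-\mathbb E[wY(\tau)]|\le3DU.$$

Let $v(\cdot)=\mathbb P(\mathcal G^c\mid\tilde\tau=\cdot)$ and $w'=\min(1,\rho)(1-v)$. Then $\mathbb E[wY'(\tilde\tau)]=\mathbb E_{P'}[w'Y']$. Also $1-w'=(1-\rho)_++\min(1,\rho)v$, and the last term has squared $L^2(P')$ norm at most $\mathbb E_{P'}[\rho v]\le D^2$. Thus

$$|\mathbb E[wY'(\tilde\tau)]-\mathbb E_{P'}Y'|\le3DU.$$

Finally, on $\mathcal G$, inequality (5) gives

$$|Y(\tau)-Y'(\tilde\tau)|\le L\Delta_t|S_t^\vartheta(\tau)|+C\sum_{j\le t}(1+|\xi_j|^2)\Delta_j.$$

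Since $\mathbb E[\mathbf 1_{\mathcal G}\sum_j\Delta_j^2]\le D^2$, Cauchy–Schwarz bounds the expectation of $w$ times the right side by $C\sqrt{t+1}\,D$. Adding the three estimates proves the lemma. ∎

The second lemma bounds the cost of a shift that depends on the noise being shifted.

**Lemma A.2.** *Let $\xi\sim\mathcal N(0,I_N)$, and let $u:\mathbb R^N\to\mathbb R^N$ be $h$-Lipschitz with $|u|\le h\le1/2$. Then $x\mapsto x+u(x)$ is a bijection, and*

$$\mathrm{KL}\big(\operatorname{law}(\xi+u(\xi))\,\|\,\mathcal N(0,I_N)\big)\le(N+1)h^2.$$

*Proof.* By the contraction principle, the map is a bi-Lipschitz bijection. A change of variables shows that the divergence equals

$$\mathbb E\big[\xi\cdot u+\tfrac12|u|^2-\log\det(I+\nabla u)\big].$$

Gaussian integration by parts gives $\mathbb E[\xi\cdot u]=\mathbb E\operatorname{tr}\nabla u$. For $|Z|\le h$, the logarithmic series gives $|\operatorname{tr}Z-\log\det(I+Z)|\le N\sum_{j\ge2}h^j/j\le Nh^2$. ∎

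The third lemma controls the error near the data by the error on the data, up to a slope $\eta$ that we may choose as small as we like.

**Lemma A.3.** *Let $0<\eta\le1\le K$ and $\varrho=\eta/(4K)$. Let $\phi:\mathbb R^N\to\mathbb R^n$ be $K$-Lipschitz on $B_{R'+1}$. Define*

$$\phi^*(x)=\sup_{|z-x|\le\varrho}\big(|\phi(z)|-\eta|z-x|\big)\quad\text{for }x\in B_{R'},$$

*and $\phi^*=0$ elsewhere. For $\xi\sim\mathcal N(0,I_N)$,*

$$\|\phi^*(\xi)\|_2\le\big(1+6\cdot5^{N/2}\varrho^{-N}e^{(R'+1)^2/4}\big)\,\|\phi(\xi)\|_2.$$

*If $\phi$ is $K$-smooth on $B_{R'+1}$, the factor can be replaced by a polynomial in $N,n,K,1/\eta$.*

*Proof.* Let $\mathcal M$ be the centered Hardy–Littlewood maximal operator. Its norm on $L^2(\mathbb R^N)$ is at most $3\cdot5^{N/2}$ (Stein, 1970, Chapter I, §1).

Fix $x\in B_{R'}$. Consider $z$ with $0<d=|z-x|\le\varrho$ and $|\phi(z)|>\eta d$; all other $z$ contribute at most $|\phi(x)|$ to the supremum. On the ball of radius $\eta d/(2K)$ around $z$, we have $|\phi|\ge|\phi(z)|/2$. That ball occupies a fraction $\varrho^N$ of the ball of radius $2d$ around $x$, which lies in $B_{R'+1}$. Therefore

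$$\phi^*(x)\le|\phi(x)|+2\varrho^{-N}\mathcal M\big(|\phi|\mathbf 1_{B_{R'+1}}\big)(x).$$

The Gaussian density varies by a factor of at most $e^{(R'+1)^2/2}$ on $B_{R'+1}$. The first claim follows.

Now let $\phi$ be $K$-smooth. If $|\nabla\phi(x)|\le\eta/2$, then $|\nabla\phi|\le\eta$ within distance $\varrho$ of $x$, so $\phi^*(x)=|\phi(x)|$. In all cases $\phi^*\le|\phi|+1$. It thus suffices to bound $\mathbb P(|\xi|\le R',\,|\nabla\phi(\xi)|>\eta/2)$ by a polynomial multiple of $\mathbb E|\phi(\xi)|^2$.

At a point $x$ of this event, some entry satisfies $|\partial_i\phi_l(x)|>\eta_1:=\eta/(2\sqrt{nN})$. Fix the other coordinates, and put $h=\eta_1/(2K)$. On $[x_i-h,x_i+h]$, this derivative has constant sign and magnitude at least $\eta_1/2$.

Let $\mathcal I$ be the half of this interval that points from $x_i$ toward zero. Then $\int_{\mathcal I}\phi_l^2\ge\eta_1^2h^3/48$, and $\varphi\ge\varphi(x_i)/2$ on $\mathcal I$. Hence

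$$\varphi(x_i)\le\frac{96}{\eta_1^2h^3}\int_{|z-x_i|\le h}\phi_l(z)^2\varphi(z)\,dz.$$

Integrating over such $x_i$, and then over the other Gaussian coordinates, gives

$$\mathbb P\big(|\xi|\le R',\,|\partial_i\phi_l(\xi)|>\eta_1\big)\le\frac{192}{\eta_1^2h^2}\,\mathbb E\phi_l(\xi)^2.$$

Summing over $i$ and $l$ finishes the proof. ∎

### A.2 Proof of Lemma 4.1

All policies in this subsection have parameter $\theta_o$. Write $\mathbb E$ and $\hat{\mathbb E}$ for real and model rollouts. By (1),

$$g-\hat g=\sum_{t<H}\gamma^t(\mathbb E-\hat{\mathbb E})[rS_t]+\frac{\gamma^H}{1-\gamma}(\mathbb E-\hat{\mathbb E})[(1-\gamma)\hat QS_H]+\gamma^H\mathbb E[(Q-\hat Q)S_H].$$

Since $\mathbb ES_H=0$, inequality (4) bounds the last term by $Cc_2(H)\epsilon_Q$.

Suppose that for each $1\le t\le H$ we have a shadow as in Lemma A.1, with $\tau$ the real rollout, $P'$ the model's rollout law, and constant $D_t$. We may take $D_0=0$. Using $\gamma^H/(1-\gamma)=\sum_{t\ge H}\gamma^t$, we obtain

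$$|g-\hat g|\le C\sum_{t\ge0}\gamma^t\sqrt{(t\wedge H)+1}\,\min(1,D_{t\wedge H})+Cc_2(H)\epsilon_Q.\tag{7}$$

#### Case (b)

Replay the real actions in the model: set $y_0=s_0$, $b_j=a_j$ and $y_{j+1}=\hat f(y_j,a_j,\omega_j)$. Then $|y_{j+1}-s_{j+1}|\le\lambda|y_j-s_j|+e_j$, so $\|y_j-s_j\|_2\le\Lambda_j\epsilon_f$.

Condition on $s_0$, all the $\omega$'s and the earlier actions. Then $b_j$ has law $\pi(\cdot|s_j)$, whereas a model rollout would use $\pi(\cdot|y_j)$. By (6) and the chain rule for KL, we may take $D_t=C\sqrt t\,\Lambda_t\epsilon_f$. Substitution in (7) gives the stated $c_1$.

For the second claim, use $\min(1,x)\le x^q$. The sum in (7) is then at most $C\epsilon_f^q\sum_t\gamma^t(t+1)\Lambda_t^q$, which is finite because $\gamma\lambda^q<1$.

#### Case (a)

Fix $1\le t\le H$. We construct a shadow with $D_t=CC_*\sqrt t\,\epsilon_f$. By (7), this suffices, because

$$\sum_{t\ge0}\gamma^t(t\wedge H)=\frac{\gamma(1-\gamma^H)}{(1-\gamma)^2}.$$

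The shadow is a model rollout with shifted policy noise:

$$y_0=s_0,\qquad b_j=\mu(y_j)+\sigma(y_j)\odot(\xi_j+u_j),\qquad y_{j+1}=\hat f(y_j,b_j,\omega_j).$$

Divide the times $0,\dots,t$ into $i_*=\lfloor t/(2k)\rfloor$ complete blocks of length $2k$ and a remainder. The shift will be nonzero only in second halves of complete blocks. The first half of a block spreads the real state, and the second half is used for steering.

**Step 1: Estimates over a bounded number of steps.** Put $\ell_j=L^2(2+|\xi_j|)$, so that $\|\ell_j\|_4\le4L^2\sqrt m$. Assumption 3.1 gives

$$L\Delta_j\le\ell_j|y_j-s_j|+L^2|u_j|,\qquad |y_{j+1}-s_{j+1}|\le L\Delta_j+e_j.$$

Consider a half-block, or the remainder, with initial state gap $\delta$ and with $|u_j|\le C|\delta|$ throughout. Let $I$ be an indicator determined at its start. The gaps are bounded by the sequence that starts at $|\delta|$ and obeys $v_{j+1}=\ell_jv_j+C|\delta|+e_j$. Since $Iv_j$ is independent of $\ell_j$, we get

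$$\|I\Delta_j\|_2\le C\big(\|I\delta\|_2+\epsilon_f\big)\tag{8}$$

throughout the stretch. The same bound holds for the state gap at the end of a half-block.

**Step 2: Notation for one block.** Let $\zeta,\xi\in\mathbb R^{km}$ be the policy noises of the two halves. For fixed $\omega$'s, let $X_1(\cdot,\zeta)$ and $X_2(\cdot,\xi)$ be the real closed-loop maps over the two halves. Let $\hat X_1,\hat X_2$ be those of the model. Write $s,\bar s$ for the real states at the start and midpoint, and $\delta,\bar\delta,\delta^+$ for the gaps $y-s$ at the start, midpoint and end.

Let $W_1,W_2\ge1$ be the products of the $\ell_j$ over the two halves. They bound the state Lipschitz constants of the corresponding real and model maps, and

$$\|W_1W_2\|_4\le\bar W:=(4L^2\sqrt m)^{2k}.$$

Put $E_1=(\hat X_1-X_1)(s,\zeta)$ and $E_2=(\hat X_2-X_2)(\bar s,\xi)$. Step 1, with zero gap and zero shift, gives $\|E_1\|_2,\|E_2\|_2\le C\epsilon_f$. Since the first half is unshifted,

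$$|\bar\delta|\le W_1|\delta|+|E_1|.\tag{9}$$

Set $R^2=2km+4\log(1/p)$, so that $\mathbb P(|\xi|>R)\le2^{km/2}e^{-R^2/4}\le p$. On $\mathbb R^n\times B_{2R+2}$, the real maps are $C$-smooth and the model maps are $C$-Lipschitz. The model maps are $C$-smooth there if $\hat f$ is $L$-smooth.

Call a half *good* if its noise has norm at most $R$ and its real rollout satisfies $\mathcal C\mathcal C^\top\succeq c^2I$. Let $\mathcal B$ be the event that some half of the block is not good. Its probability given the past is at most $4p$.

Define $M_1=\partial_\zeta X_1(s,\zeta)$, $M_2=\partial_\xi X_2(\bar s,\xi)$ and $A=\partial_sX_2(\bar s,\xi)$. Within a half, the noises are recovered from the actions by $\xi_j=(a_j-\mu(s_j))/\sigma(s_j)$. On a good half, the Jacobian $Z$ of this map has norm at most $C$. The chain rule gives $\mathcal C=M_lZ$. Hence, on a good half,

$$M_lM_l^\top\succeq\bar c^{\,2}I,\qquad \bar c=c/C.\tag{10}$$

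**Step 3: The shift.** Put $\kappa=1/(4\bar W)$, $\beta=\kappa\bar c^{\,2}/2$ and $\chi(\xi)=\min\{1,(R+1-|\xi|)_+\}$. A threshold $\delta_0$ will be fixed in Step 4. Number the blocks from zero, and let $I_i$ indicate that $|\bar\delta|\le\delta_0$ in all blocks before block $i$. Thus $I_0=1$, and $I_{i+1}$ is known at the midpoint of block $i$.

If $I_{i+1}=1$ and the first half of block $i$ is good, shift the noise of its second half by

$$u(\xi)=-\chi(\xi)\,M_2^\top(M_2M_2^\top+\beta I)^{-1}A\bar\delta.$$

Otherwise set $u=0$. Since $X_2$ is $C$-smooth where $\chi\ne0$, there is a constant $C_1\ge\max(1,1/\bar c)$ such that both $\sup|u|$ and the Lipschitz constant of $u$ are at most $C_1|\bar\delta|$. Moreover,

$$A\bar\delta+M_2u=\big[(1-\chi)I+\chi\beta(M_2M_2^\top+\beta I)^{-1}\big]A\bar\delta\tag{11}$$

whenever the displayed shift is used. The bracket has norm at most $1$. By (10), it has norm at most $\kappa/2$ if the second half is good.

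**Step 4: The gap after one block.** For fixed $s$ and $\omega$'s, define

$$\phi(\zeta,\xi)=(\hat X_2-X_2)\big(X_1(s,\zeta),\xi\big).$$

At the realized noises, $\phi=E_2$. Apply Lemma A.3 conditionally on $s$ and the $\omega$'s, with $N=2km$, $R'=2R+1$, $K=C$ and $\eta=\kappa/(8C_1)$. This gives

$$\|\phi^*(\zeta,\xi)\|_2\le CC_*\epsilon_f.$$

By the choice of $R$, we may take $1\le C_*\le C^m$ in general, and $C_*\le C$ for smooth models.

We claim that, for a suitable $\delta_0\ge1/C$, on the event $I_{i+1}=1$,

$$|\delta^+|\le W_2(\mathbf 1_{\mathcal B}+\kappa)|\bar\delta|+|E_2|+\phi^*(\zeta,\xi).\tag{12}$$

If the first half is not good, or if $|\xi|>R+1$, then $u=0$ and $\mathcal B$ occurs. In that case (12) follows from the Lipschitz bound on $\hat X_2$.

In the remaining case, require $2C_1\delta_0\le\varrho$, with $\varrho\le1/4$ as in Lemma A.3, and write

$$\delta^+=\big[X_2(\bar s+\bar\delta,\xi+u)-X_2(\bar s,\xi)\big]+(\hat X_2-X_2)(\bar s+\bar\delta,\xi+u).$$

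By Taylor's theorem and (11), the first term has norm at most

$$W_2(\mathbf 1_{\mathcal B}+\kappa/2)|\bar\delta|+C|\bar\delta|^2.$$

The second term is the model error at a point outside the real rollout. To bound it, we express the state gap as a change in the earlier noise. By (10), there is a vector $v$ with $M_1v=\bar\delta$ and $|v|\le C_1|\bar\delta|$. Taylor's theorem gives $|X_1(s,\zeta+v)-\bar s-\bar\delta|\le C|\bar\delta|^2$. Since $\hat X_2-X_2$ is $C$-Lipschitz and $|(v,u)|\le2C_1|\bar\delta|\le\varrho$, the second term has norm at most

$$|\phi(\zeta+v,\xi+u)|+C|\bar\delta|^2\le\phi^*(\zeta,\xi)+\tfrac\kappa4|\bar\delta|+C|\bar\delta|^2.$$

Choose $\delta_0$ so that, in addition, the two quadratic terms sum to at most $\kappa|\bar\delta|/4$. This proves (12).

**Step 5: Contraction in mean square.** Let $\delta_i,\bar\delta_i$ be the gaps in block $i$, and put $z_i=I_i|\delta_i|$. By (9) and (12),

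$$z_{i+1}\le W_1W_2(\mathbf 1_{\mathcal B}+\kappa)z_i+2W_2|E_1|+|E_2|+\phi^*(\zeta,\xi).$$

Given the past, Hölder's inequality bounds the $L^2$ norm of the multiplier of $z_i$ by

$$\bar W\big((4p)^{1/4}+\kappa\big)=\sqrt2\,9^{-k}+\tfrac14\le\tfrac12.$$

Also, $W_2$ is independent of $E_1$. Hence $\|z_{i+1}\|_2\le\frac12\|z_i\|_2+CC_*\epsilon_f$. Since $z_0=0$, this and (9) give

$$\|z_i\|_2\le CC_*\epsilon_f\quad(i\le i_*),\qquad \|I_i\bar\delta_i\|_2\le CC_*\epsilon_f\quad(i<i_*).\tag{13}$$

**Step 6: The two shadow conditions.** Markov's inequality gives

$$\mathbb P(I_{i_*}=0)\le\delta_0^{-2}\sum_{i<i_*}\|I_i\bar\delta_i\|_2^2\le CC_*^2\,t\,\epsilon_f^2.$$

By (8) and (13), we have $\mathbb E[I_{i_*}\Delta_j^2]\le CC_*^2\epsilon_f^2$ for every $j\le t$. Therefore $\mathbb E\min(1,\sum_j\Delta_j^2)\le CC_*^2t\epsilon_f^2$.

For the KL condition, condition on $s_0$ and all the $\omega$'s. Given the earlier noise, each half-block is shifted by a bijection. Conditioning on earlier shifted noise is thus the same as conditioning on earlier original noise. By Lemma A.2 and the chain rule, the divergence of the law of $(s_0,(\omega_j),(\xi_j+u_j))$ from that of $(s_0,(\omega_j),(\xi_j))$ is at most

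$$(km+1)C_1^2\sum_{i<i_*}\|I_i\bar\delta_i\|_2^2\le CC_*^2\,t\,\epsilon_f^2.$$

The shadow and the model rollout are the same measurable function of these two inputs. The data processing inequality completes the proof. ∎

### A.3 Proof of Lemma 4.2

By (1) and (4), we have $\nabla J(\vartheta)=\sum_t\gamma^t\mathbb E[rS_t^\vartheta]$, with uniform convergence. Jensen's inequality gives $\sum_t\gamma^t\sqrt{t+1}\le(1-\gamma)^{-3/2}$, which proves the first claim.

For the second, apply Lemma A.1 with $\tilde\tau=\tau$ and with $P'$ the real rollout law of $\pi_{\vartheta'}$. By (6), we may take $D=C\sqrt{t+1}\,|\vartheta-\vartheta'|$. The claim follows from $\sum_t\gamma^t(t+1)=(1-\gamma)^{-2}$. ∎

### A.4 Proof of Theorem 4.1

Since $|\theta-\hat\theta|=\alpha|g-\hat g|$, Lemmas 4.1 and 4.2 give (2).

For (3), collect the terms that multiply each score in (1), and use the Bellman equation for $Q$. With subscripts denoting the initial distribution,

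$$g=\sum_{j=0}^H\gamma^j\,\mathbb E_\nu[(\psi_{\theta_o}Q)(s_j,a_j)],\qquad \nabla J(\theta_o)=\sum_{j\ge0}\gamma^j\,\mathbb E_{p_0}[(\psi_{\theta_o}Q)(s_j,a_j)].$$

Every time is uniquely of the form $i(H+1)+j$ with $0\le j\le H$. For $\nu=\nu_H$, the Markov property thus gives $g=(1-\gamma^{H+1})\nabla J(\theta_o)$.

Put $v=\hat g/(1-\gamma^{H+1})$, so that $\hat\theta=\theta_o+\bar\alpha v$. Since $\bar\alpha L_J\le1$,

$$J(\hat\theta)-J(\theta_o)\ge\bar\alpha\,\nabla J(\theta_o)\cdot v-\frac{\bar\alpha}2|v|^2=\frac{\bar\alpha}2\big(|\nabla J(\theta_o)|^2-|v-\nabla J(\theta_o)|^2\big).$$

Lemma 4.1 bounds the last norm by $\mathcal E_H/(1-\gamma^{H+1})$. ∎

### A.5 Proof of Proposition 5.1

In this and the next two subsections, the parameter is scalar, $\theta_o=0$, $\sigma\equiv1$ and $\nu=p_0$. The symbol $\gtrsim$ hides positive absolute constants. We use the identity $\mathbb E\Phi(Z/\sqrt T)=\Phi\big(\mathbb EZ/\sqrt{T+\operatorname{Var}Z}\big)$ for Gaussian $Z$.

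Put $N=1/(1-\gamma)\ge2$, $T=\min(H,\lfloor N\rfloor)$ and $\lambda=\sqrt{1+1/T}$. The state $(x,z)$ starts at $(0,\sqrt T)$. Define

$$\mu_\vartheta=(\vartheta,\vartheta),\qquad f=(x+a^1,\ \lambda z+a^2),\qquad r=\Phi(x/\sqrt N)+\Phi(z/\sqrt T).$$

Then

$$Q=r+\sum_{t\ge1}\gamma^t\left[\Phi\Big(\frac{x+a^1}{\sqrt{N+t-1}}\Big)+\Phi\Big(\frac{\lambda z+a^2}{\sqrt T}\Big)\right].$$

Let $v_0^2=(1-e^{-2})/2$, which is the variance of the sine of a standard normal. Take

$$\hat f=f+(0,\epsilon_f),\qquad \hat Q=Q-\frac{\epsilon_Q}{v_0}\sin\Big(\frac{x+a^1}{\sqrt{H+1}}\Big).$$

The errors are as prescribed, and all assumptions hold with an absolute $L$.

Let $b_j=T^{-1/2}\sum_{i=1}^j\lambda^{-i}$. With $Q$ as its terminal critic, the model objective is the return of a process in which $\vartheta$ shifts actions $0,\dots,H$ and $\epsilon_f$ shifts transitions $0,\dots,H-1$. In that process $T+\operatorname{Var}z_t=T\lambda^{2t}$, so

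$$\mathbb E\Phi(z_t/\sqrt T)=\Phi\big(1+\vartheta b_{t\wedge(H+1)}+\epsilon_fb_{t\wedge H}\big).$$

The $x$ coordinate is modeled exactly, and $(x_H+a_H^1)/\sqrt{H+1}\sim\mathcal N(\vartheta\sqrt{H+1},1)$. Therefore

$$g-\hat g=\sum_{t\ge1}\gamma^tb_{t\wedge(H+1)}\big[\varphi(1)-\varphi(1+\epsilon_fb_{t\wedge H})\big]+\frac{\gamma^H\sqrt{H+1}}{v_0\sqrt e}\,\epsilon_Q.\tag{14}$$

We have $b_j\le3\sqrt T$, so $\epsilon_fb_j\le3$ and the bracket is $\gtrsim\epsilon_fb_{t\wedge H}$. Also $b_T\ge\sqrt{T/e}$ and $\gamma^T\ge1/4$. Keeping the terms $t\ge T$ gives

$$g-\hat g\gtrsim NT\epsilon_f+\gamma^H\sqrt{H+1}\,\epsilon_Q,\qquad\text{where}\quad NT\ge\frac{1-\gamma^H}{2(1-\gamma)^2}.$$

The true return is

$$J(\vartheta)=\sum_t\gamma^t\big[\Phi(t\vartheta/\sqrt{N+t})+\Phi(1+\vartheta b_t)\big].$$

Every term is nondecreasing in $\vartheta$. The terms $N\le t\le2N$ show that $J'\gtrsim N^{3/2}$ on $|\vartheta|\le N^{-1/2}$. By (4), we have $|g|,|\hat g|\le CN^{3/2}$, so both updates lie in this interval when $\alpha\le c_0N^{-2}$. Integrating $J'$ from $\hat\theta$ to $\theta$ proves the proposition. ∎

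**Derivative errors alone do not suffice.** In the same instance, let $H\ge2$ and $\epsilon_f>0$, and use the critic $\hat Q(x,z,a)=Q(x,z-\epsilon_f\Lambda_H,a)$. We have $\nabla\hat f=\nabla f$, and this Jacobian is constant. Under shared noise, $\hat z_H=z_H+\epsilon_f\Lambda_H$, so $\nabla\hat Q(\hat s_H,\hat a_H)=\nabla Q(s_H,a_H)$. Both derivative errors of Clavera et al. are therefore zero.

However, $g-\hat g$ equals the sum of the terms $1\le t<H$ in (14), which is positive. Since $J$ is strictly increasing, $J(\hat\theta)<J(\theta)$.

### A.6 Proof of Proposition 5.2

The reachable subspace $\mathcal R=\sum_j\operatorname{range}(A^jB)$ is proper and invariant under $A$. Let $\Pi$ be the orthogonal projection onto it, and let $w\perp\mathcal R$ be a unit vector. Take $s_0=0$, $\mu_\vartheta=(\vartheta,0,\dots,0)$, and

$$r=\Phi(a^1)\big(1-\tanh(w^\top s)\big),\qquad \hat Q=r+\frac{\gamma}{2(1-\gamma)},\qquad \hat f=A\Pi s+Ba+(\lambda w^\top s+\epsilon_f)w.$$

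The model is $\lambda$-Lipschitz in $s$. Real states stay in $\mathcal R$, where the model error is exactly $\epsilon_f$ and $\hat Q=Q$. The true return is $J(\vartheta)=\Phi(\vartheta/\sqrt2)/(1-\gamma)$.

In the model, $w^\top\hat s_t=\epsilon_f\Lambda_t$. Hence

$$g-\hat g=\frac1{2\sqrt\pi}\sum_{t\le H}\gamma^t\tanh(\epsilon_f\Lambda_t),\qquad 0\le\hat g\le g\le\frac1{1-\gamma}.$$

For $\alpha\le1-\gamma$, both updates lie in $[0,1]$, where $J'\gtrsim1/(1-\gamma)$. The inequality $\tanh x\ge\frac12\min(1,x)$ for $x\ge0$ finishes the proof. ∎

### A.7 Proof of Proposition 5.3

The model leaves a faint periodic pattern on its output. When it detects such a pattern in its input, it produces one at twice the scale. Real states almost never contain a pattern.

Write $a=(a^0,a')\in\mathbb R\times\mathbb R^n$. Take $f(s,a)=a'$, $\mu_\vartheta=(\vartheta,0)$ and $s_0\sim\mathcal N(0,I_n)$. Every real state is then standard Gaussian. For $0\le j\le n$, define scales, statistics and detectors by

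$$h_j=\frac{2^{j-n}}{100},\qquad q_j(s)=\frac1n\sum_{i=1}^n\cos(s^i/h_j),\qquad d_j(s)=\min\{1,(5q_j(s)-\tfrac12)_+\}.$$

Thus $d_j=0$ when $q_j\le0.1$, and $d_j=1$ when $q_j\ge0.3$. Let $P(h,a')$ interpolate linearly in $h$ between the coordinatewise values $P(h_j,a')=h_j\sin(a'/h_j)$. Set

$$h(s)=\max\Big\{h_0,\ \max_{j<n}h_{j+1}d_j(s)\Big\},\qquad \hat f(s,a)=a'-P(h(s),a'),\qquad r=\Phi(a^0)(1-d_n(s)).$$

The function $h(\cdot)$ is $10/\sqrt n$-Lipschitz. The map $P$ is $3\sqrt n$-Lipschitz in $h$ and $1$-Lipschitz in $a'$. Also $Q=r+\frac\gamma2(1-d_n(a'))+\text{const}$. With $\hat Q=Q$, all assumptions therefore hold with an absolute $L$.

**Detector probabilities.** Let $Z\sim\mathcal N(0,1)$, and let $G$ satisfy $|G|\le1$ and have period at most $2\pi/100$. Since $|\mathbb EG(Z+x)-\mathbb EG(Z)|\le|x|$, averaging over a centered period shows that $\mathbb EG(Z)$ is within $0.02$ of the period average of $G$. We apply this to three functions.

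- The function $\cos(x/h_l)$ has period average zero.
- The function $\cos(x/h_j-\sin(x/h_j))$ has period average equal to the Bessel value $\mathrm J_1(1)\ge7/16$.
- For $l>j$, the function $\cos((x-h_j\sin(x/h_j))/h_l)$ changes sign under a shift by $\pi h_l$, so its period average is zero.

By Hoeffding's inequality, each of the following statements fails with probability at most $e^{-n/400}$ for each choice of indices:

- A standard Gaussian state has $d_l=0$.
- The state $a'-P(h_j,a')$ has $d_j=1$.
- That same state has $d_l=0$, for $l>j$.

**Error on real data.** We have $h(s_t)=h_0$ except with probability $ne^{-n/400}$. Hence

$$\epsilon_f^2\le nh_0^2+n^2h_n^2e^{-n/400}\le e^{-n/500}$$

for large $n$.

**Model rollouts.** By induction and a union bound, except with probability $(n+2)^2e^{-n/400}$, we have $h(\hat s_j)=h_j$ for all $j\le n$ and $d_n(\hat s_H)=1$. Neither the states nor $a'$ depend on $\vartheta$, and $\gamma^H\ge1/4$. For large $n$, it follows that

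$$g-\hat g=\frac1{2\sqrt\pi}\sum_{t\le H}\gamma^t\big(\mathbb Ed_n(\hat s_t)-\mathbb Ed_n(s_t)\big)\gtrsim1.$$

Finally, $J(\vartheta)=\Phi(\vartheta/\sqrt2)(1-\mathbb Ed_n(s_0))/(1-\gamma)$. For $\alpha\le1-\gamma$, both updates lie in $[0,1]$, where $J'\gtrsim1$. Hence $J(\theta)-J(\hat\theta)\gtrsim\alpha$. ∎
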